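\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\sX}{\mathsf X}
\newcommand{\ADD}{\textnormal{\texttt{ADD}}}
\newcommand{\ARL}{\textnormal{\texttt{ARL}}}
\newcommand{\TV}{\textnormal{\texttt{TV}}}
\newcommand{\KL}{\textnormal{\texttt{KL}}}
\newcommand{\cost}{\operatorname{cost}}

\title{The Exact Value of Reference Data in\\ Model-Free Change Point Detection under Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

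\begin{document}
\maketitle

\begin{abstract}
We study change point detection when all that is known about the nominal process is a bound $Ce^{-ck^\gamma}$ on its mixing coefficients and a reference sample of length $h$. The false alarm rate must be at most $1/A$ for every process that obeys the bound. For $h=A^\kappa$ with $1/\kappa$ not an integer, we find the smallest possible delay to first order. The result holds instance by instance, for pre-change processes that include i.i.d.\ sequences, finite hidden Markov models and stable linear Gaussian systems. Under geometric $\alpha$- or $\beta$-mixing the optimal delay is $(1/D+H_1(\kappa)/c)\log A$. Here $D$ is the Kullback--Leibler rate and $H_1(\kappa)$ is the least Huffman code length of a distribution whose atoms are at most $\kappa$. The delay thus jumps at each of $h=A,A^{1/2},A^{1/3},\dots$. We give the corresponding formula for every $\gamma>0$. Under geometric $\phi$-mixing, $H_1(\kappa)$ is replaced by $(1-\kappa)^+$, which is sharp as $C\to\infty$. The upper bounds are attained by a test that knows neither law. The lower bounds hold for tests that know both.
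\end{abstract}

\noindent\textbf{Index terms:} Change point detection, Huffman code, mixing processes, reference data

\section{INTRODUCTION}

A change point detector must raise an alarm soon after the law of a data stream changes, while raising false alarms at rate at most $1/A$. If the laws before and after the change are known, the best delay is asymptotically $\log A/D$, where $D$ is their Kullback--Leibler rate \cite{lorden,lai}. In the monitoring of a network or a machine, neither law is known and the samples are dependent. What one usually has is a record of $h$ nominal samples and some assurance about how quickly the system forgets its past.

Chen, Gupta, Sun and Shroff \cite{source} analyzed the MMD-CUSUM test in this setting. With threshold $b$, its average detection delay ($\ADD$) is $O(b)$. Their bound on its average run length ($\ARL$) is exponential in $b$ under summable $\phi$-mixing. It is exponential only in $b^{\gamma/(\gamma+1)}$ when the $\alpha$- or $\beta$-mixing coefficients are $O(e^{-ck^\gamma})$, which gives a delay of order $(\log A)^{1+1/\gamma}$. They asked whether this loss can be removed. Behind that question is one that does not refer to any particular statistic. \emph{Given a mixing bound and $h$ reference samples, what is the least delay that any test can achieve?}

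We answer this question. Let $h=A^{\kappa}$, where $1/\kappa$ is not an integer. Under $\alpha$- or $\beta$-mixing with $\gamma=1$, the optimal delay is
\begin{equation}\label{eq:intro}
\ADD\sim\frac{\log A}{D}+H_1(\kappa)\,\frac{\log A}{c},
\end{equation}
where
\begin{equation}\label{eq:huffman}
H_1(\kappa)=\lceil\log_2 j\rceil-\big(2^{\lceil\log_2 j\rceil}-j\big)\kappa,\qquad j=\lceil 1/\kappa\rceil .
\end{equation}
This is the expected length of the Huffman code for the $j$ probabilities $\kappa,\dots,\kappa,1-(j-1)\kappa$. The second term in \eqref{eq:intro} must be paid even when the data are in fact i.i.d. It is the cost of protection against dependence that is too rare to appear in the reference sample.

Section \ref{sec:background} reviews mixing and defines the tree cost $H_\gamma$. Section \ref{sec:problem} states the problem and the test. Section \ref{sec:main} contains the results, and Section \ref{sec:example} evaluates them in an example. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss their scope. All proofs are in the Appendix.

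\subsection{Related works}

Kernel CUSUM tests have been analyzed for independent data \cite{flynn}, for uniformly ergodic Markov and hidden Markov models \cite{chentang,zhang}, and for mixing processes \cite{source}. The last paper is the closest to ours, and we use its observation model. Kernel monitoring of weakly dependent series is also studied in \cite{boniece}. These works bound the performance of specific procedures.

Delays with the optimal constant have been obtained for unknown laws within a structured class. Universal codes are used in \cite{malik,gulaguli} for independent and Markov data on finite alphabets. Conformal martingales are used in \cite{conformal}. Saha and Ramdas \cite{saha} attain $\log A/D$ in i.i.d.\ classes with a pre-change sample that is merely long compared with $\log A$, and they also treat two-state Markov chains. In such classes, the probabilities of long rare patterns are determined by those of short common ones. A mixing bound gives only inequalities between them, and \eqref{eq:intro} shows that the sample needed for the delay $\log A/D$ then grows to $A^{1-o(1)}$.

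Several of our tools have known origins. Recursive splitting of an interval by gaps is the Cantor-set method of Merlev\`ede, Peligrad and Rio \cite{mpr}. Our test uses an unbalanced version whose leaves are calibrated on data. Bryc and Dembo \cite{bryc} showed that exponential mixing does not guarantee a large deviation principle. Lemmas \ref{lem:decouple} and \ref{lem:info} follow the theory of hypercontractive and hypermixing processes \cite{grs,ck}. Building a finitely dependent binary process from prescribed probabilities of ones goes back to \cite{shearer,agkv}, and our positivity inductions are of the kind used for the local lemma and for polymer models \cite{scott}.

\subsection{Contributions}

We construct a test with a finite-sample false alarm guarantee over the entire mixing class. We prove that its delay is first-order optimal under exponential $\alpha$- and $\beta$-mixing, for every $\gamma$ and every non-critical polynomial reference length. We also determine the optimal delay under geometric $\phi$-mixing with a large prefactor, and it is strictly smaller when $\kappa<1$. The main step is a converse to the blocking method. Proposition \ref{prop:beta} shows that, on the exponential scale, the elementary two-block mixing inequality is the only upper bound on the probability of a run.

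\section{BACKGROUND}\label{sec:background}

\subsection{Mixing processes}

Let $\sX$ be a standard Borel space. For a stationary law $P$ on $\sX^{\mathbb Z}$, write $P_n$ for the law of $X_1^n=(X_1,\dots,X_n)$. Intervals of indices are integer intervals, and $\log$ is the natural logarithm. Let $E$ range over $\sigma(X_t:t\le0)$ and $E'$ over $\sigma(X_t:t\ge k)$. Then
\[
\alpha(k)=\sup|P(E\cap E')-P(E)P(E')|,\qquad \phi(k)=\sup_{P(E)>0}|P(E'\mid E)-P(E')|.
\]
The coefficient $\beta(k)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. We have $\alpha\le\beta\le\phi$; see \cite{bradley}. A subscript indicates the process.

We use three elementary facts. The coefficients do not increase when the past and the future are passed through separate, independently randomized maps. The coefficient $\beta$ is subadditive over independent processes. Changing the joint law by $\epsilon$ in total variation changes $\beta$ by at most $3\epsilon$.

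\begin{definition}[mixing classes]
Fix $C,c,\gamma>0$ and put $m(k)=Ce^{-ck^\gamma}$. The class $\cM_\alpha$ consists of all stationary laws with $\alpha(k)\le m(k)$ for every $k\ge1$. The classes $\cM_\beta$ and $\cM_\phi$ are defined likewise, so $\cM_\phi\subset\cM_\beta\subset\cM_\alpha$.
\end{definition}

\subsection{Weighted trees}

\begin{definition}[tree cost]
A weighted tree is a finite rooted tree in which each internal node has two ordered children, with nonnegative leaf weights that sum to one. Let $u_v$ be the total weight of the leaves below the node $v$. For $\kappa>0$ define
\[
H_\gamma(\kappa)=\inf\Big\{\sum_{v\text{ internal}}u_v^{1/\gamma}:\ \text{every leaf has weight at most }\kappa\Big\}.
\]
\end{definition}

The function $H_\gamma$ is nonincreasing. It vanishes for $\kappa\ge1$ and is at least $1$ for $\kappa<1$. When $\gamma=1$ the sum is the mean depth of a leaf, and Lemma \ref{lem:tree} verifies \eqref{eq:huffman}.

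\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Online change point detection}

The observer holds a reference sample $\mathcal D_h\sim P_h$ and monitors an independent stream $X_1,X_2,\dots$. Under $\PP^P_\infty$ the stream has law $P$. Under $\PP_\tau$ it follows $P$ up to time $\tau$ and then continues as an independent stationary process with law $Q$. A test is a possibly randomized stopping time $T\ge1$ that may use $\mathcal D_h$. As in \cite{source}, $\ADD=\EE_0T$.

\begin{definition}[level]
A test has level $A$ on a class $\cM$ if
\begin{equation}\label{eq:level}
\PP^{P'}_\infty(T\le t)\le t/A\qquad\text{for all }t\ge1\text{ and all }P'\in\cM .
\end{equation}
\end{definition}

This is the fixed-horizon inequality advocated in \cite{ramdas}. It implies $\ARL=\EE^{P'}_\infty T\ge A/2$. A constraint on $\ARL$ alone would be too weak here, since a test could meet it by running for a very long time on an event of small probability.

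The level must hold on the whole class. The delay is evaluated at a fixed pair $(P,Q)$ that satisfies the following assumptions.

\begin{assumption}\label{as:P}
Under $P$ we have $X_t=\Psi(Z_t)$, where $\Psi$ is measurable and $Z$ is a stationary Markov chain on a standard Borel space with marginal $\pi$. For every $R<\infty$ there is a lag $g$ at which $(Z_0,Z_g)$ has a density $\theta_g$ with respect to $\pi\otimes\pi$ such that $\theta_g$ and $1/\theta_g$ are in $L^R(\pi\otimes\pi)$.
\end{assumption}

\begin{assumption}\label{as:Q}
The law $Q$ is $\beta$-mixing at some geometric rate, which need not be related to $c$. Moreover $n^{-1}\KL(Q_n\|P_n)\to D\in(0,\infty)$.
\end{assumption}

By Jensen's inequality, the two norms in Assumption \ref{as:P} are nonincreasing in $g$. The assumption holds for every i.i.d.\ sequence. It holds for every hidden Markov model with a finite irreducible aperiodic hidden chain and arbitrary emissions, with $Z$ the pair of state and observation. It also holds for stable linear Gaussian systems, such as the one simulated in \cite{source}. In that case $\log\theta_g$ is a quadratic polynomial whose coefficients tend to zero.

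\subsection{The tree test}

Fix a sequence $f_1,f_2,\dots$ of bounded measurable score functions, each defined on some $\sX^r$. We require that, for every $r$ and every probability $\lambda$ on $\sX^r$, each bounded measurable function is an $L^1(\lambda)$ limit of uniformly bounded scores. Rational step functions on countable generating algebras have this property. For a score $f$ on $\sX^r$, let
\[
B_n(f)=\Big\{x\in\sX^n:\ \sum_{t=1}^{n-r+1}f(x_t^{t+r-1})\ge0\Big\}.
\]
For $A\ge4$ put $L=\log A$ and $J=\lceil\sqrt L\rceil$. Let $\ell$ be the least integer with $\ell\ge L^2+L^{2/\gamma}$ and $m(\ell)\le A^{-6}$. Thus $\ell$ is polynomial in $L$.

\paragraph{Calibration.}
Cut $M=\lfloor\min(h,A^2)/(2\ell)\rfloor$ consecutive stretches of length $2\ell$ from $\mathcal D_h$. For $n\le\ell$, let $N(f,n)$ count the stretches whose first $n$ samples lie in $B_n(f)$. Put
\[
\hat p(f,n)=\frac{2N(f,n)+L'}{M},\qquad L'=8\log(\ell A^4),
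\]
with $\hat p=1$ if $M=0$.

\paragraph{Layouts.}
A layout is a finite sequence of disjoint time windows, in increasing order, together with a binary bracketing. Its value $V_f$ is defined recursively. A single window of length $n$ has value $\hat p(f,n)$. If a layout consists of $\mathcal L_1$ followed at distance $k\ge1$ by $\mathcal L_2$, its value is
\begin{equation}\label{eq:rec}
V_f(\mathcal L_1)V_f(\mathcal L_2)+m(k).
\end{equation}
The \emph{$\phi$-version} of the test uses $V_f(\mathcal L_1)\big(V_f(\mathcal L_2)+m(k)\big)$ instead. A layout \emph{matches} $f$ if the data in each of its windows lie in the corresponding set $B_n(f)$.

\paragraph{Stopping rule.}
Stop at time $t$ if, for some $f\in\{f_1,\dots,f_J\}$, a layout of at most $J$ windows inside $(t-\ell,t]\cap[1,t]$ matches $f$ and has
\begin{equation}\label{eq:threshold}
V_f\le\frac{1}{4AJ(\ell+1)^{2J}}=A^{-1-o(1)} .
\end{equation}
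In addition, stop at each step with probability $1/(2A)$, independently of the data. This keeps the delay finite for every reference sample.

\section{MAIN RESULTS}\label{sec:main}

We first describe where the formula comes from. A test must find an event in the stream whose nominal probability it can certify to be about $1/A$. A reference sample of length $A^\kappa$ certifies a probability $A^{-u}$ only for $u<\kappa$, and after the change a window of $uL/D$ samples produces such an event. Smaller probabilities have to be assembled with the inequality
\begin{equation}\label{eq:twoblock}
P(E\cap E')\le P(E)P(E')+\alpha(k).
\end{equation}
Combining two events into one of probability $A^{-u}$ requires a gap of about $(uL/c)^{1/\gamma}$ samples. The windows therefore take $L/D$ samples in total, and the best order of combination spends $H_\gamma(\kappa)(L/c)^{1/\gamma}$ samples on gaps. The harder task is to prove that no test can make use of the samples in the gaps.

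\begin{theorem}\label{thm:level}
For every $A\ge4$ and every $h$, the tree test has level $A$ on $\cM_\alpha$, and its $\phi$-version has level $A$ on $\cM_\phi$. With probability at least $1-A^{-2}$, inequality \eqref{eq:level} also holds conditionally on $\mathcal D_h$.
\end{theorem}
\noindent\textbf{Proof:} Appendix \ref{app:upper}.

\medskip
In the next two theorems, Assumptions \ref{as:P} and \ref{as:Q} hold, $A\to\infty$, and $\log h/\log A\to\kappa\in(0,\infty)$.

\begin{theorem}[$\alpha$- and $\beta$-mixing]\label{thm:beta}
Suppose that $\beta_Z(k)\le Ce^{-c'k^\gamma}$ for some $c'>c$ and all $k\ge1$, and that $1/\kappa$ is not an integer. Put
\[
\Delta=\frac{\log A}{D}+H_\gamma(\kappa)\Big(\frac{\log A}{c}\Big)^{1/\gamma}.
\]
\begin{enumerate}
\item The tree test satisfies $\sup_{\tau\ge0}\EE_\tau(T-\tau)^+\le(1+o(1))\Delta$.
\item Any tests of level $A$ on $\cM_\beta$, even ones designed for the pair $(P,Q)$, satisfy $\PP_0(T\le(1-\epsilon)\Delta)\to0$ for every $\epsilon>0$. In particular, $\ADD\ge(1-o(1))\Delta$.
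\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} Appendices \ref{app:upper} and \ref{app:lower}.

\medskip
The classes $\cM_\alpha$ and $\cM_\beta$ therefore have the same optimal delay. If $\gamma>1$ or $\kappa>1$, it equals the delay for known laws. If $\gamma<1$ and $\kappa<1$, it has order $(\log A)^{1/\gamma}$, and to first order it does not depend on the size of the change. If $\gamma=1$, both terms matter. By \eqref{eq:huffman}, the delay then drops by $(\log A)/(jc)$ as $\kappa$ crosses $1/j$. It is constant for $1/2<\kappa<1$, so $A^{0.99}$ reference samples are worth no more than $A^{0.51}$.

\begin{corollary}\label{cor}
Let $\gamma=1$ and let $P,Q$ be as in Theorem \ref{thm:beta}. On either $\cM_\alpha$ or $\cM_\beta$, level $A$ is compatible with $\ADD=O(\log A)$ if and only if $\liminf\log h/\log A>0$.
\end{corollary}
\begin{proof}
A test may discard reference samples, so sufficiency follows from part 1. If $\log h/\log A\to0$ along a sequence, then for the same reason part 2 applies along it with arbitrarily small $\kappa$. Finally, $H_1(\kappa)\ge\log_2(1/\kappa)-1$.
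\end{proof}

Under $\phi$-mixing, a gap has to pay only for the window that follows it. The optimal tree is then a comb.

\begin{theorem}[$\phi$-mixing]\label{thm:phi}
Let $\gamma=1$, suppose that $\phi_Z(k)=O(e^{-ck})$, and put $x^*=1/D+(1-\kappa)^+/c$.
\begin{enumerate}
\item If $P\in\cM_\phi$, the $\phi$-version of the tree test satisfies $\sup_{\tau\ge0}\EE_\tau(T-\tau)^+\le(x^*+o(1))\log A$.
\item For every $x<x^*$ there is $C_0$, independent of $A$, with the following property. If $C\ge C_0$, any tests of level $A$ on $\cM_\phi$ satisfy $\PP_0(T\le x\log A)\to0$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} Appendices \ref{app:upper} and \ref{app:lower}.

\medskip
For the lower bounds we build a law in the mixing class that looks like $P$ for $h$ steps, yet imitates $Q$ for almost the whole claimed delay with probability much larger than $1/A$. Simply inserting rare stretches of $Q$ does not reach these constants, because the two ends of a stretch would be too dependent. That dependence has to be cancelled by other configurations. The next two propositions provide binary processes with this cancellation. Write $r_K(\xi)=\PP(\xi_1=\dots=\xi_K=1)$.

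\begin{prop}\label{prop:beta}
Let $F:\{1,\dots,K\}\to(0,\infty)$ be nondecreasing and let $0\le\sigma_0\le\sigma_1\le\cdots$. Suppose that
\begin{equation}\label{eq:tropical}
F(a+k+b)\ge\min\{F(a)+F(b),\,\sigma_k\}
\end{equation}
whenever $a,b\ge1$, $k\ge0$ and $a+k+b\le K$. Then there is $\eta\in(0,1)$ such that, for every $L>0$, some stationary binary process $\xi$ satisfies
\[
\PP(\xi_0=1)=\eta e^{-LF(1)},\qquad r_K(\xi)\ge\eta^Ke^{-LF(K)},\qquad \beta_\xi(k+1)\le e^{-L\sigma_k}\quad(k\ge0).
\]
\end{prop}
\noindent\textbf{Proof:} Appendix \ref{app:beta}.

\medskip
If runs of length $a$ have probability $e^{-LF(a)}$, then \eqref{eq:tropical} is exactly what \eqref{eq:twoblock} says as $L\to\infty$.

\begin{prop}\label{prop:phi}
Let $0<\rho<1$, and suppose that $s:=(1-\rho)d+5\le d$. Let $n_0\ge1/(1-\rho)$ be an integer, and put $F(n)=(d+1)\min(n,n_0)+s(n-n_0)^+$. Then there is a stationary binary process with $\PP(\xi_0=1)=e^{-d}$ such that, for $K\ge n_0$ and $k\ge0$,
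\[
r_K(\xi)\ge e^{-F(K)},\qquad \beta_\xi(1)\le e^{-(d-1)n_0},\qquad \phi_\xi(k+1)\le7e^{-k(1-\rho)d/\rho}.
\]
\end{prop}
\noindent\textbf{Proof:} Appendix \ref{app:phi}.

\section{NUMERICAL EXAMPLE}\label{sec:example}

Let independent $N(0,1)$ samples change to $N(1,1)$, so that $D=1/2$. Take $\gamma=1$ and $c=1/2$. The table gives the limit of the optimal $\ADD/\log A$. Its entries are computed from the theorems, not simulated.

\begin{center}
\begin{tabular}{l|ccccc}
$\kappa$ & $0.22$ & $0.3$ & $0.4$ & $0.75$ & $>1$\\\hline
known laws & 2 & 2 & 2 & 2 & 2\\
$\cM_\phi$, $C\to\infty$ & 3.56 & 3.4 & 3.2 & 2.5 & 2\\
$\cM_\alpha$ or $\cM_\beta$ & 6.68 & 6 & 5.2 & 4 & 2
\end{tabular}
\end{center}

\section{DISCUSSION}\label{sec:discussion}

\subsection{Exponential run length under $\alpha/\beta$-mixing}

The question of \cite{source} can be read as asking for a guarantee that is exponential in the delay and uniform over the mixing class. For $\gamma=1$, Corollary \ref{cor} shows that such a guarantee exists exactly when the reference sample is polynomial in the run length. For $\gamma<1$ it requires $h\ge A^{1-o(1)}$. This is consistent with the exponential run lengths observed in \cite{source}, which concern one Gaussian process.

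\subsection{Computational complexity}

The value \eqref{eq:rec} is increasing in the values of the two parts. The best matching layout can therefore be found by dynamic programming over the first index, the last index and the number of windows. After calibration, each step takes a number of operations and score evaluations that is polynomial in $\log A$. The test finds the tree by itself and needs neither $D$ nor $\kappa$.

\section{CONCLUSION}\label{sec:conclusion}

The optimal delay of a model-free test is the sum of an information term, set by the two laws, and a coding term, set by the mixing bound and the reference length.

Some cases remain open. At $\kappa=1/j$, our bounds place the $\alpha/\beta$ delay between its two one-sided limits. For $\phi$-mixing we have not found the constant for a fixed prefactor or for merely summable coefficients. Our results are also first order, and the threshold \eqref{eq:threshold} is conservative at moderate $A$.

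\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Auxiliary Facts}

\begin{lemma}\label{lem:tree}
The function $H_\gamma$ is right-continuous. If $1/\kappa$ is not an integer, then $H_\gamma(\kappa)$ is approached by trees with all leaf weights in $(0,\kappa)$. The function $H_1$ is given by \eqref{eq:huffman}.
\end{lemma}
\begin{proof}
For bounds $\kappa'\ge\kappa$, a subtree of weight at most $\kappa$ can be collapsed to a leaf. Each remaining internal node costs at least $\kappa^{1/\gamma}$, so only finitely many shapes need be considered. Compactness of the weights gives attainment and right-continuity. If $1/\kappa$ is not an integer, an optimal tree has more than $1/\kappa$ leaves. Moving its weights slightly towards the uniform ones puts them all in $(0,\kappa)$.

Let $\gamma=1$ and $\kappa<1$. For a fixed shape it is best to fill the shallowest leaves first. After pruning empty leaves, the weights are $\kappa,\dots,\kappa,1-(j-1)\kappa$. By Huffman's rule \cite{huffman} we may merge the two smallest, which leaves $j-1$ weights in $[\kappa,2\kappa]$. For such weights, exchanging a pair of sibling leaves with a leaf at least two levels above them does not raise the cost, and it lowers the sum of the depths. Hence some optimal tree has depths that differ by at most one, with the merged weight at the least depth. Undoing the merge gives $2^{\lceil\log_2j\rceil}-j$ leaves of weight $\kappa$ at depth $\lceil\log_2j\rceil-1$, and all other leaves at depth $\lceil\log_2j\rceil$.
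\end{proof}

\begin{lemma}\label{lem:decouple}
Let $R>2$ and $B=\|\theta_g\|_R<\infty$. Let $G_1,\dots,G_n\ge0$ be bounded functions of $Z$ on successive intervals at distances at least $g$. Then $\EE\prod_iG_i\le B^n\prod_i\|G_i\|_{R/(R-2)}$.
\end{lemma}
\begin{proof}
By H\"older's inequality, the transition operator at any lag at least $g$ maps $L^{R/(R-1)}(\pi)$ to $L^R(\pi)$ with norm at most $B$. Let $v_i$ be the conditional expectation of $\prod_{l>i}G_l$ given the last state of the $i$th interval. Then
\[
\|v_{i-1}\|_R\le B\|G_iv_i\|_{R/(R-1)}\le B\|G_i\|_{R/(R-2)}\|v_i\|_R .
\]
Iterate from $v_n=1$, and use $B\ge1$.
\end{proof}

\begin{lemma}\label{lem:info}
For every $D'<D$ there is a score $f$ with $Q_n(B_n(f))\to1$ and $P_n(B_n(f))\le e^{-nD'}$ for all large $n$. Moreover $\Lambda_n=\log(dQ_n/dP_n)$ satisfies $\Lambda_n/n\to D$ in $Q$-probability.
\end{lemma}
\begin{proof}
Take $\max(D',0)<D''<D$, and take $R$ so large that $\vartheta=1-2/R$ satisfies $\vartheta D''>D'$. Let $g$ and $B$ be as in Lemma \ref{lem:decouple}. For large $r$ we have $\KL(Q_r\|P_r)>rD''$. The Donsker--Varadhan formula gives a bounded $f$ on $\sX^r$ with $\EE_Qf>0$ and $\EE_Pe^f<e^{-rD''}$. Both inequalities are strict, so $f$ can be taken to be a score. The ergodic theorem gives $Q_n(B_n(f))\to1$.

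Split the sum defining $B_n(f)$ into residue classes modulo $r+g$. Apply H\"older's inequality across the classes and Lemma \ref{lem:decouple} within each. This gives
\[
P_n(B_n(f))\le\EE_P\exp\Big(\frac{\vartheta}{r+g}\sum_tf(X_t^{t+r-1})\Big)\le\big(Be^{-\vartheta rD''}\big)^{(n-r+1)/(r+g)} .
\]
For large $r$ this proves the first claim.

For $a<D'$ we get $Q(\Lambda_n\le na)\le Q_n(B_n(f)^c)+e^{n(a-D')}\to0$. Since $\EE_Q\Lambda_n^-\le1$, it follows that $\EE_Q(D-\Lambda_n/n)^+\to0$. Together with $\EE_Q\Lambda_n/n\to D$, this gives convergence in $L^1$.
\end{proof}

\begin{lemma}\label{lem:calib}
Let $P'\in\cM_\alpha$ and $\mathcal D_h\sim P'_h$. With probability at least $1-A^{-2}$,
\begin{equation}\label{eq:calib}
P'_n(B_n(f))\le\hat p(f,n)\le4P'_n(B_n(f))+3L'/M
\end{equation}
for all $f\in\{f_1,\dots,f_J\}$ and $n\le\ell$.
\end{lemma}
\begin{proof}
The case $M=0$ is trivial. Fix $f$ and $n$, and put $q=P'_n(B_n(f))$. Each indicator $I$ counted by $N=N(f,n)$ is at distance more than $\ell$ from the earlier ones. Hence $\EE|\PP(I=1\mid\text{earlier ones})-q|\le2m(\ell)$, and the $M$ indicators are within $2Mm(\ell)$ of i.i.d.\ in total variation.

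In the i.i.d.\ case, failure of the left inequality forces $Mq>L'$ and $N<Mq/2$. By Chernoff's bound this has probability at most $e^{-L'/8}$. Failure of the right inequality means $N>2Mq+L'$. Since $\EE e^N\le e^{2Mq}$, this has probability at most $e^{-L'}$. The total is at most $J\ell(2e^{-L'/8}+2Mm(\ell))\le3JA^{-4}\le A^{-2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:beta}}\label{app:beta}

Choose an integer $R_0\ge K$ with $R_0F(1)\ge K\sigma_K$. Put $R=(R_0+1)K$ and $\eta=1/(4R2^R)$.

For a finite $S\subset\mathbb Z$, let $\cost(S)$ be the minimum of $\sum F(|I|)$ over covers of $S$ by intervals $I$ of at most $K$ sites. This function is monotone, subadditive and translation invariant. The \emph{clusters} of $S$ are its maximal pieces whose consecutive spacings are at most $K$. Define
\[
q(S)=\eta^{|S|}e^{-L\cost(S)}\,\mathbf 1\{\text{every cluster of $S$ has at most $R_0$ points}\}.
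\]
Two properties follow directly.
\begin{enumerate}
\item[(i)] $q(S\cup S')\le\eta^{|S'|}q(S)$ for disjoint $S$ and $S'$.
\item[(ii)] $q(S\cup S')=q(S)q(S')$ if $\min S'-\max S>K$.
\end{enumerate}
For a finite $\Omega\subset\mathbb Z$, consider the signed measure on $\{0,1\}^\Omega$ given by
\begin{equation}\label{eq:mobius}
\mu_\Omega=\sum_{S\subset\Omega}q(S)\bigotimes_{i\in S}(\delta_1-\delta_0)\otimes\bigotimes_{i\in\Omega\setminus S}\delta_0 .
\end{equation}
These measures are consistent, have total mass one, and give mass $q(S)$ to the event $\{\xi_i=1\text{ for all }i\in S\}$.

\paragraph{Positivity.}
The configuration whose set of ones is $O$ has mass $\sum_{S\subset\Omega\setminus O}(-1)^{|S|}q(O\cup S)$. If $q(O)=0$, this vanishes by (i). Otherwise put $z(S)=q(O\cup S)/q(O)\in[0,\eta^{|S|}]$.

Any $R$ consecutive sites contain $K$ consecutive sites outside $O$, since otherwise $O$ would have a cluster of more than $R_0$ points. Applying (ii) at such a place gives $z(S\cup S')=z(S)z(S')$ whenever $\min S'-\max S>R$.

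Let $W_t$ be the sum of $(-1)^{|S|}z(S)$ over $S\subset(\Omega\setminus O)\cap(-\infty,t]$. It equals $1$ for small $t$. Separating the last group of points of $S$ gives
\[
W_t=W_{t-1}+\sum_G(-1)^{|G|}z(G)\,W_{\min G-R-1},
\]
where $G\subset\Omega\setminus O$ has maximum $t$ and spacings at most $R$. There are at most $R^{j-1}$ such sets with $j$ points. Suppose that $W_{t'}\ge W_{t'-1}/2>0$ for all $t'<t$. Then $W_{\min G-R-1}\le2^{R|G|}W_{t-1}$, and so
\[
|W_t-W_{t-1}|\le W_{t-1}\sum_{j\ge1}(R2^R\eta)^j=W_{t-1}/3 .
\]
By induction every $W_t$ is positive. Hence the $\mu_\Omega$ are probability measures, and they define a stationary process $\xi$. Its mean is $q(\{0\})=\eta e^{-LF(1)}$, and $r_K(\xi)=q([1,K])\ge\eta^Ke^{-LF(K)}$.

\paragraph{Mixing.}
Let $\Omega=[-N,0]\cup[k+1,N]$, and write $S_-$ and $S_+$ for the two parts of $S\subset\Omega$. The product of the two marginals is given by \eqref{eq:mobius} with $q(S_-)q(S_+)$ in place of $q(S)$. The two coefficients agree unless a cluster $G$ of $S$ meets both sides, which requires $k<K$. In that case they differ by
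\[
\big(q(G)-q(G_-)q(G_+)\big)\,q(S\setminus G).
\]
For fixed $G$, the set $S\setminus G$ ranges over all subsets of the sites of $\Omega$ at distance more than $K$ from $G$. Summing over it produces a probability measure on those sites. The total variation distance is therefore at most
\begin{equation}\label{eq:clustersum}
\sum_G2^{|G|}\,|q(G)-q(G_-)q(G_+)| .
\end{equation}
By subadditivity, both $q(G)$ and $q(G_-)q(G_+)$ lie in $[0,\eta^{|G|}e^{-L\cost(G)}]$. We claim that they can differ only if $\cost(G)\ge\sigma_k$.

If $|G|>R_0$, then $\cost(G)\ge|G|F(1)/K\ge\sigma_K\ge\sigma_k$. If $|G|\le R_0$ and they differ, then $\cost(G)<\cost(G_-)+\cost(G_+)$. Take an optimal cover of $G$ and delete $[1,k]$ from each interval. This gives covers of $G_-$ and $G_+$, so the total cost must increase. Hence some interval, with $a\ge1$ sites on the left and $b\ge1$ on the right, has $F(a+k+b)<F(a)+F(b)$. By \eqref{eq:tropical}, that interval costs at least $\sigma_k$. This proves the claim.

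A cluster with $j$ points that meets both sides is determined by its last nonpositive point, the rank of that point, and its spacings. There are at most $jK^j\le(2K)^j$ of them. So \eqref{eq:clustersum} is at most $e^{-L\sigma_k}\sum_{j\ge2}(4K\eta)^j\le e^{-L\sigma_k}$. Letting $N\to\infty$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:phi}}\label{app:phi}

Put $p=e^{-d}$. Densities and $L^1$ norms are taken with respect to i.i.d.\ Bernoulli$(p)$ variables $x_1,x_2,\dots$. Write
\[
y_i=x_i/p-1,\qquad y_S=\prod_{i\in S}y_i,\qquad \Pi_{a,t}=\prod_{i=a}^t(1+y_i)\ge0 .
\]
Then $\EE y_i=0$, $\EE|y_i|\le2$ and $1+|y_i|\le e^d$. The increments of $F$ are at least $s$.

For $i\le b$, let $I_{i,b}$ consist of the first $\lceil\rho(b-i+1)\rceil$ sites of $[i,b]$. Call $S\subset[a,b]$ \emph{dense} if it meets $I_{i,b}$ for every $i\in[a,b]$. A dense set contains $b$. Put
\[
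U_{a,b}=e^{-F(b-a+1)}\sum_{S\subset[a,b]\text{ dense}}y_S\quad\text{if }b-a+1\ge n_0,
\]
and $U_{a,b}=0$ otherwise. Define $W_0=1$ and $W_b=W_{b-1}+\sum_{a=1}^bW_{a-1}U_{a,b}$. Each term of $U_{a,b}$ contains the factor $y_b$, so $W$ is a martingale.

\paragraph{A basic estimate.}
Suppose that, for some indices $i\in[a,t]$, we are given an initial segment $I_i$ of $[i,t]$ with at least $\rho(t-i+1)$ sites. Let $\mathcal S$ be the family of subsets of $[a,t]$ that meet every $I_i$. Then
\begin{equation}\label{eq:basic}
e^{-F(t-a+1)}\Big|\sum_{S\in\mathcal S}y_S-\Pi_{a,t}\Big|\le\sum_{i=a}^te^{-5(t-i+1)}e^{-F(i-a)}\,\Pi_{a,i-1}.
\end{equation}
Indeed, $\Pi_{a,t}$ is the sum of $y_S$ over all $S\subset[a,t]$. Sort the sets outside $\mathcal S$ by the largest $i$ with $S\cap I_i=\varnothing$. This condition leaves $S\cap[a,i-1]$ free and confines $S\cap[i,t]$ to at most $(1-\rho)(t-i+1)$ sites. These sets contribute at most $\Pi_{a,i-1}e^{(1-\rho)d(t-i+1)}$ in absolute value. Now use $F(t-a+1)\ge F(i-a)+s(t-i+1)$.

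\paragraph{Positivity.}
Let $N_t=\sum_{a=1}^{t+1}W_{a-1}e^{-F(t-a+1)}\Pi_{a,t}$, so that $N_0=1$. Let $M_t$ be the part of this sum with $t-a+1\ge n_0$. We show by induction that
\begin{equation}\label{eq:induct}
W_t\ge\tfrac12W_{t-1}+M_t,\qquad N_t\le5W_t .
\end{equation}
By \eqref{eq:basic} and the induction hypothesis,
\[
|W_t-W_{t-1}-M_t|\le\sum_{l=1}^te^{-5l}N_{t-l}\le5W_{t-1}\sum_{l\ge1}e^{-5l}2^{l-1}\le\tfrac12W_{t-1}.
\]
This gives the first inequality. A term of $N_t$ with $n=t-a+1<n_0$ is at most $e^{-n}W_{t-n}\le(2/e)^nW_t$. Hence $N_t\le M_t+4W_t\le5W_t$.

Thus the $W_t$ are the densities of a law $\nu$ on $\{0,1\}^{\mathbb N}$. If $K\ge n_0$ and $x_{t+1}=\dots=x_{t+K}=1$, then \eqref{eq:induct} gives $W_{t+K}\ge W_te^{-F(K)}p^{-K}$. Every such run therefore has $\nu$-probability at least $e^{-F(K)}$. Since $(1-\rho)n_0\ge1$, the set $\{b\}$ is not dense in an interval of length at least $n_0$. So $\EE[W_by_b]=0$, and $\nu(x_b=1)=p$.

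\paragraph{Mixing.}
Unrolling the recursion shows that $W_N$ is the sum of $\prod U_{a,b}$ over all families of disjoint intervals $[a,b]\subset[1,N]$. Let $W_{(t,N]}$ be the same sum on $(t,N]$. It is a shifted copy of $W_{N-t}$, and hence a probability density. We have
\begin{equation}\label{eq:cut}
W_N=W_tW_{(t,N]}+\sum_{a\le t<b\le N}W_{a-1}U_{a,b}W_{(b,N]} .
\end{equation}
The last sum has $L^1$ norm at most $\sum_{n\ge n_0}n3^ne^{-F(n)}\le e^{-(d-1)n_0}$. The first term is a product density with the correct first marginal. So the $\beta$-coefficient between $x_1^t$ and $x_{t+1}^N$ is at most $e^{-(d-1)n_0}$.

Next fix $x_1^t$ and integrate out $x_{t+1},\dots,x_{t+k}$ in \eqref{eq:cut}. A term $y_S$ of $U_{a,b}$ survives only if $S$ avoids these $k$ sites. Since $S$ meets $I_{t+1,b}$, this forces $b-t>k/\rho$.

Fix such a $b$ and the set $S_+=S\cap(t,b]$. The possible sets $S_-=S\cap[a,t]$ are those that meet $I_{i,b}\cap[i,t]$ for each $i\in[a,t]$ with $I_{i,b}\cap S_+=\varnothing$. Estimate \eqref{eq:basic} applies to this family. With \eqref{eq:induct} it gives
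\[
\sum_{a\le t}W_{a-1}e^{-F(b-a+1)}\Big|\sum_{S_-}y_{S_-}\Big|\le e^{-s(b-t)}\Big(N_t+\sum_{l=1}^te^{-5l}N_{t-l}\Big)\le6e^{-s(b-t)}W_t .
\]
Also $\sum_{S_+}\|y_{S_+}W_{(b,N]}\|_1\le3^{b-t}$. Divide \eqref{eq:cut} by $W_t$. We find that the conditional law of $x_{t+k+1}^N$ given $x_1^t$ is within $L^1$ distance
\[
6\sum_{l>k/\rho}(3e^{-s})^l\le7e^{-k(1-\rho)d/\rho}
\]
of the $\nu$-law of $x_{k+1}^{N-t}$. That law does not depend on $x_1^t$, so the same number bounds the $\phi$-coefficient at lag $k+1$.

The estimate also shows that the finite-dimensional laws of the shifts of $\nu$ form Cauchy sequences. Their limit is a stationary process $\xi$. All the bounds above concern finitely many coordinates and are uniform in $t$ and $N$, so $\xi$ inherits them. \qed

\subsection{Planting a Binary Process in $P$}\label{app:plant}

\begin{lemma}\label{lem:plant}
For every $0<\epsilon<\min(1,D/2)$ there is $w_0$ with the following property. Let $w\ge w_0$ be an integer, and let $\xi$ be a stationary binary process with mean $p\in[e^{-(D-\epsilon)w},e^{-(D-2\epsilon)w}]$. Then there is a stationary law $P'$ such that:
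\begin{enumerate}
\item[(a)] $\TV(P'_h,P_h)\le h\beta_\xi(1)$.
\item[(b)] $\beta_{P'}(k)\le\beta_Z(k)+9\beta_\xi(1)$ for all $k\ge1$.
\item[(c)] $\beta_{P'}(k)\le\beta_Z(k-2w)+\beta_\xi(\lceil k/w\rceil-1)$ for $k>4w$, and the same holds with $\phi$ in place of $\beta$.
\item[(d)] For $n=Kw$ and every measurable $\psi:\sX^n\to[0,1]$,
\[
\EE_Q\psi\le\frac{e^{(4+2D)\epsilon n}}{r_K(\xi)}\,\EE_{P'}\psi+o(1).
\]
The last term does not depend on $\psi$ or $\xi$. It tends to zero as $n\to\infty$ with either $K$ or $w$ fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Take $f$ from Lemma \ref{lem:info} with $D'=D-\epsilon/4$, and let $g=\lfloor\sqrt w\rfloor$. Let $\Gamma$ be the event $X_g^{w-g}\in B_{w-2g+1}(f)$. Then $Q(\Gamma)\to1$, and $P(\Gamma)\le e^{-(D-\epsilon/2)w}$ for large $w$.

Let $\mathsf b$ be the law of $Z_1^{w-1}$ given $(Z_0,Z_w)$, and put $\zeta=\mathsf b(\Gamma)$. Call the endpoints \emph{good} if $\zeta\le p/2$. Set
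\[
\chi=\mathbf 1_\Gamma+\frac{p-\zeta}{1-\zeta}\mathbf 1_{\Gamma^c}\quad\text{for good endpoints},\qquad \chi=p\quad\text{otherwise}.
\]
Then $p/2\le\chi\le1$, and $\chi$ has $\mathsf b$-mean $p$. The probability kernels $\mathsf b_1=\chi\mathsf b/p$ and $\mathsf b_0=(1-\chi)\mathsf b/(1-p)$ satisfy $p\mathsf b_1+(1-p)\mathsf b_0=\mathsf b$.

Independently of $Z$, mark each integer independently with probability $1/w$. A \emph{slot} is an interval $(t,t+w]$ such that $t$ and $t+w$ are consecutive marks. Label each maximal chain of adjacent slots by an independent copy of $\xi_1,\xi_2,\dots$. In a slot with label $i$, redraw $Z_{t+1}^{t+w-1}$ from $\mathsf b_i(\cdot\mid Z_t,Z_{t+w})$. Apply $\Psi$, and let $P'$ be the resulting stationary law.

Given the marks and the states outside the interiors of the slots, the original interiors are independent with laws $\mathsf b$. Hence redrawing a slot with an independent Bernoulli$(p)$ label does not change the law.

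\emph{Proof of (a).} At most $h$ slots meet $[1,h]$. Given the marks, their labels are within $h\beta_\xi(1)$ of i.i.d.\ in total variation.

\emph{Proof of (b).} Only four groups of slots affect the times $t\le0$ and $t\ge k$. They are the slots with right endpoint at most $0$, the slot whose interior contains $0$, the slot whose interior contains $k$, and the slots with left endpoint at least $k$. The middle two may be absent or may coincide. Making the labels of the groups independent, given the marks, costs at most $3\beta_\xi(1)$ in total variation. The middle slots then need not be redrawn. The past and the future become separately randomized functions of the states and marks at times $t\le0$ and $t\ge k$. Their $\beta$-coefficient is at most $\beta_Z(k)$, and (b) follows.

\emph{Proof of (c).} Let $\mathcal Z_-$ and $\mathcal Z_+$ denote the states and marks at times $t\le w$ and $t\ge k-w$. The past is a randomized function of $\mathcal Z_-$ and the labels of the slots with negative left endpoint. The future is a randomized function of $\mathcal Z_+$ and the labels of the slots with right endpoint at least $k$.

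Condition on all states and marks. Since $\xi$ is stationary, the law of the first group of labels depends only on $\mathcal Z_-$, and that of the second only on $\mathcal Z_+$. The groups are independent unless they share a chain. In that case they are at lag at least $\lceil k/w\rceil-1$ along it. Replacing the second group by a conditionally independent copy therefore changes the joint law by at most $\beta_\xi(\lceil k/w\rceil-1)$. It changes the conditional law given $\mathcal Z_-$ and the first group by at most $\phi_\xi(\lceil k/w\rceil-1)$, and it preserves both marginals. The remaining dependence is that between $\mathcal Z_-$ and $\mathcal Z_+$, which gives (c).

\emph{Proof of (d).} We first show that bad endpoints are very rare. By the Markov property and H\"older's inequality,
\[
\zeta(z,z')\,\theta_w(z,z')=\EE\big[\mathbf 1_\Gamma\,\theta_g(z,Z_g)\,\theta_g(Z_{w-g},z')\big]\le P(\Gamma)^{1-2/R}a(z)b(z'),
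\]
where $a(z)=\|\theta_g(z,\cdot)\|_R$ and $b(z')=\|\theta_g(\cdot,z')\|_R$. Fix $R\ge20D/\epsilon$. If $a$, $b$ and $1/\theta_w$ are all at most $e^{\epsilon w/10}$, then $\zeta\le e^{-(D-0.9\epsilon)w}\le p/2$ for large $w$. By Assumption \ref{as:P}, these three functions have bounded $L^R$ norms as $w\to\infty$. Also, the law of $(Z_0,Z_w)$ is dominated by $\pi\otimes\pi$ on $\{\theta_w\le1\}$. Markov's inequality shows that the probability $\delta_w$ of bad endpoints is $O(e^{-R\epsilon w/10})$. This holds for every large $R$, uniformly in $p$.

Divide $(0,n]$ into $K$ blocks of length $w$. If more than $\epsilon K$ blocks have bad endpoints, then at least $\epsilon K/2$ of those have indices of the same parity. Apply Lemma \ref{lem:decouple} with $R=4$. For $w\ge w_0$ and every $K$, this event has probability at most
\[
2^K\big(B\delta_w^{1/2}\big)^{\epsilon K/2}\le e^{-(D+2)n}.
\]

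Let $E\subset\sX^n$ be the set on which $\Lambda_n\le(D+\epsilon)n$ and at most $\epsilon K$ blocks fail $\Gamma$. Then $Q_n(E)\to1$. For fixed $K$ this follows from Lemma \ref{lem:info}. For fixed $w\ge w_0$, use in addition $Q(\Gamma^c)<\epsilon$ and the law of large numbers.

With probability at least $(ew)^{-K-1}\ge e^{-\epsilon n}$, the marks in $[0,n]$ are exactly $0,w,\dots,Kw$. All $K$ labels then equal one with probability $r_K(\xi)$. In that case the new path on $[0,n]$ has density $p^{-K}\prod_i\chi_i$ with respect to the law of $Z$. We have $\chi_i=1$ on blocks that satisfy $\Gamma$ and have good endpoints, and $\chi_i\ge p/2\ge e^{-Dw}$ on all blocks. Therefore
\[
\EE_{P'}\psi\ge e^{-\epsilon n}\,r_K(\xi)\,e^{(D-2\epsilon)n}\,e^{-2\epsilon Dn}\big(\EE_P[\psi\mathbf 1_E]-e^{-(D+2)n}\big).
\]
Finally $\EE_P[\psi\mathbf 1_E]\ge e^{-(D+\epsilon)n}(\EE_Q\psi-Q_n(E^c))$. This gives (d), with error term $Q_n(E^c)+e^{-n}$.
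\end{proof}

\subsection{Proof of Theorem \ref{thm:level} and of the Upper Bounds}\label{app:upper}

\paragraph{Level.}
Fix $P'$ in the class, and condition on a reference sample that satisfies \eqref{eq:calib}. By induction on the bracketing, each layout matches $f$ with probability at most $V_f$. The induction step is \eqref{eq:twoblock}, or $P'(E\cap E')\le P'(E)(P'(E')+\phi(k))$ for the $\phi$-version.

The matching event depends on the windows and not on the bracketing. At each time there are at most $(\ell+1)^{2J}$ systems of windows and $J$ scores. So the layouts trigger an alarm with probability at most $1/(4A)$ per step. Adding the random stopping gives $\PP^{P'}_\infty(T\le t\mid\mathcal D_h)\le3t/(4A)$. By Lemma \ref{lem:calib}, the remaining reference samples have probability at most $A^{-2}\le1/(4A)$. This proves Theorem \ref{thm:level}.

\paragraph{A short layout.}
Fix $0<D'<D$ and take $f$ from Lemma \ref{lem:info}. For Theorem \ref{thm:beta}, use Lemma \ref{lem:tree} to choose a nearly optimal tree with leaf weights $u_i\in(0,\kappa)$. Choose $\delta>0$ with $(1+\delta)u_i<\min(\kappa,2)$ for all $i$. Give leaf $i$ a window of length $n_i=\lceil(1+\delta)u_iL/D'\rceil$. Place the two parts of each internal node $v$ at distance $\lceil((1+\delta)u_vL/c)^{1/\gamma}\rceil$.

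On the event \eqref{eq:calib} we have $\hat p(f,n_i)=O(A^{-(1+\delta)u_i})$. By \eqref{eq:rec}, the part below $v$ then has value $O(A^{-(1+\delta)u_v})$. The whole layout has value $O(A^{-1-\delta})$ and length
\[
n=\frac{(1+\delta)L}{D'}+\Big(\frac{(1+\delta)L}{c}\Big)^{1/\gamma}\sum_{v\text{ internal}}u_v^{1/\gamma}+O(1).
\]

For Theorem \ref{thm:phi}, take weights $u_i\in(0,\kappa)$ with sum one and with $u_1$ close to $\min(\kappa,1)$. Use the same window lengths, bracketed from the left. Place window $i\ge2$ at distance $\lceil(1+\delta)u_iL/c\rceil$ from its predecessor. The value is again $O(A^{-1-\delta})$, and the length is $n=(1+\delta)L\,(1/D'+(1-u_1)/c)+O(1)$.

In both cases, for large $A$, the test examines this layout and this score, and \eqref{eq:threshold} holds.

\paragraph{Expected delay.}
Try the layout on consecutive post-change blocks of length $n$. Let $N$ be the number of failures before the first match, and put $a_i=Q(N\ge3^i)$. The number of windows is fixed, so $a_0\to0$. Looking only at the first and last thirds of $3^{i+1}$ blocks gives
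\[
a_{i+1}\le a_i^2+\alpha_Q(3^in)\le a_0a_i+\alpha_Q(3^in).
\]
Consequently
\[
\EE_QN\le2\sum_{i\ge0}3^ia_i\le\frac{2a_0+6\sum_{i\ge0}3^i\alpha_Q(3^in)}{1-3a_0}\longrightarrow0 .
\]
On the event \eqref{eq:calib} we have $(T-\tau)^+\le n(1+N)$. Its complement contributes at most $A^{-2}\cdot2A$ to the mean, because of the random stopping. Hence $\EE_\tau(T-\tau)^+\le(1+o(1))n$, uniformly in $\tau$. Let $\delta\downarrow0$ and $D'\uparrow D$, and optimize the weights. This proves part 1 of Theorems \ref{thm:beta} and \ref{thm:phi}. \qed

\subsection{Proof of the Lower Bounds}\label{app:lower}

Let $P'$ belong to the class on which $T$ has level $A$. Let $\psi(x_1^n)$ be the probability that $T\le n$ when the stream is $x_1^n$ and the reference sample is drawn from $P'_h$. Then
\begin{equation}\label{eq:reduce}
\EE_{P'}\psi\le n/A,\qquad \PP_0(T\le n)\le\EE_Q\psi+\TV(P'_h,P_h).
\end{equation}

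First take $P'=P$ and $n=\lfloor xL\rfloor$ with $0<x<1/D$. For small $\epsilon$, Lemma \ref{lem:info} gives $\EE_Q\psi\le e^{(D+\epsilon)n}n/A+o(1)\to0$. This proves both lower bounds when $\kappa\ge1$, and that of Theorem \ref{thm:beta} when $\gamma>1$. From now on $\kappa<1$ and $\gamma\le1$.

\subsubsection*{Case 1: $\beta$-mixing, $\gamma=1$}

Fix $0<x<1/D+H_1(\kappa)/c$. By right-continuity there are $\kappa_1>\kappa$, $c_1\in(c,c')$ and $u\in(0,1)$ with
\[
x<u/D+(u/c_1)H_1(\kappa_1/u).
\]
Choose $0<\epsilon<\min(1,D/2)$ with $u+(4+2D)\epsilon x<1$, and put $D'=D-3\epsilon/2$. We keep $\gamma$ in the formulas for use in Case 2. Define
\[
\lambda(v)=v/D'+(v/c_1)^{1/\gamma}H_\gamma(\kappa_1/v),\qquad \Phi(y)=\sup\{v>0:\lambda(v)\le y\}\quad(y>0).
\]
Both functions are nondecreasing, and $\Phi$ is positive and finite. We have $\Phi(x)\le u$, and $\Phi(y)=D'y$ when $D'y\le\kappa_1$.

The second term of $\lambda(v)$ is the least value of $\sum(u_{v'}/c_1)^{1/\gamma}$, summed over internal nodes $v'$, among trees of total weight $v$ with leaf weights at most $\kappa_1$. Joining two such trees at a new root gives
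\[
\lambda(v_1+v_2)\le\lambda(v_1)+\lambda(v_2)+\big((v_1+v_2)/c_1\big)^{1/\gamma}.
\]
The last term can be dropped when $v_1+v_2\le\kappa_1$. It follows that, for $a,b>0$ and $k\ge0$,
\begin{equation}\label{eq:Phi}
\Phi(a+k+b)\ge\min\big\{\Phi(a)+\Phi(b),\ \max(\kappa_1,c_1k^\gamma)\big\}.
\end{equation}
Indeed, any positive $v$ below the right side splits as $v_1+v_2$ with $v_1<\Phi(a)$ and $v_2<\Phi(b)$. Either $v\le\kappa_1$ or $(v/c_1)^{1/\gamma}\le k$, so $\lambda(v)\le a+b+k$.

Let $K$ be a large fixed integer. Put $\omega=x/K$, $w=\lfloor\omega L^{1/\gamma}\rfloor$ and $n=Kw$. By \eqref{eq:Phi}, Proposition \ref{prop:beta} applies to $F(a)=\Phi(a\omega)$ and $\sigma_k=\max(\kappa_1,c_1(k\omega)^\gamma)$. It gives a process $\xi$ with
\begin{equation}\label{eq:xi}
r_K(\xi)\ge\eta^KA^{-u},\qquad \beta_\xi(1)\le A^{-\kappa_1},\qquad \beta_\xi(k+1)\le e^{-c_1(kw)^\gamma}.
\end{equation}
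We take $K$ so large that $D'\omega\le\kappa_1$. The mean of $\xi$ is then $\eta e^{-D'\omega L}$, which for large $A$ lies in the range required by Lemma \ref{lem:plant}. Let $P'$ be the law given by that lemma.

We check that $P'\in\cM_\beta$ for large $A$. Put $k_1=(\kappa L/c)^{1/\gamma}$. For $k\le k_1$ we have $m(k)\ge CA^{-\kappa}$, so part (b) of the lemma gives
\[
\beta_{P'}(k)\le e^{-(c'-c)}m(k)+9A^{-\kappa_1}\le m(k).
\]
Fix $c_2\in(c,c_1)$. If $K$ is large enough, then $4w<k_1$ and $c_1(1-2w/k_1)^\gamma\ge c_2$. For $k>k_1$, part (c) and \eqref{eq:xi} give
\[
\beta_{P'}(k)\le(C+1)e^{-c_1(k-2w)^\gamma}\le(C+1)e^{-c_2k^\gamma}\le m(k).
\]

Parts (a) and (d), together with \eqref{eq:reduce}, now yield
\[
\PP_0(T\le n)\le hA^{-\kappa_1}+n\,\eta^{-K}A^{u+(4+2D)\epsilon x-1}+o(1)\longrightarrow0 .
\]
Since $n=xL-O(1)$ and $x$ was arbitrary, this proves the claim.

\subsubsection*{Case 2: $\beta$-mixing, $\gamma<1$}

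Here $\Delta\sim H_\gamma(\kappa)(L/c)^{1/\gamma}$. Fix $0<x<H_\gamma(\kappa)c^{-1/\gamma}$, and choose $\kappa_1$, $c_1$ and $u$ as before with $x<(u/c_1)^{1/\gamma}H_\gamma(\kappa_1/u)$. Repeat the construction of $\xi$, omitting the term $v/D'$ from $\lambda$. Both \eqref{eq:Phi} and \eqref{eq:xi} remain valid. Now $\Phi\ge\kappa_1$, so the mean $p$ of $\xi$ is at most $A^{-\kappa_1}$.

Generate slots and labels as in Lemma \ref{lem:plant}, together with independent processes $X\sim P$ and $Y\sim Q$. Let $P'$ be the law of $X$ after it is overwritten by $Y$ on every slot with label one. Each site is overwritten with probability at most $p$. Thus
\[
\TV(P'_h,P_h)\le hp\to0,\qquad P'_n\ge(ew)^{-K-1}r_K(\xi)\,Q_n\ge A^{-u-o(1)}Q_n .
\]
By \eqref{eq:reduce}, it remains to show that $P'\in\cM_\beta$.

The proof of Lemma \ref{lem:plant}(c) applies with $(Z,Y)$ in place of $Z$. It adds the term $\beta_Q(k-2w)$. Since $\beta_Q$ decays geometrically and $\gamma<1$, the bound $\beta_{P'}(k)\le m(k)$ for $k>k_1$ follows as in Case 1.

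For $k\le k_1$, put $k_2=\lceil k_1\rceil$ and undo the overwriting on $[-k_2,k+k_2]$. This changes the path with probability at most $(3k_2+1)p$. The past and the future are now functions of the past and the future of $X$, and of $Y$ and the overwritten set on the two sides of this interval. The interval has length more than $4w$, so the overwritten sets on its two sides depend on disjoint sets of marks and have $\beta$-coefficient at most $\beta_\xi(1)$. Therefore
\[
\beta_{P'}(k)\le\beta_Z(k)+\beta_Q(2k_2)+\beta_\xi(1)+3(3k_2+1)p=\beta_Z(k)+o(A^{-\kappa})\le m(k).
\]
This completes the proof of Theorem \ref{thm:beta}.

\subsubsection*{Case 3: $\phi$-mixing}

It suffices to consider $1/D<x<x^*$. Choose $\kappa_1\in(\kappa,1)$ with $x<1/D+(1-\kappa_1)/c$. Equivalently,
\[
u:=\frac{D}{D+c}(\kappa_1+cx)<1 .
\]
For small $\epsilon>0$ and a large fixed integer $w$, put
\[
D'=D-\epsilon,\quad d=D'w,\quad \rho=\frac{D'}{D'+c},\quad n_0=\Big\lceil\frac{\kappa_1L}{d-1}\Big\rceil,\quad K=\Big\lceil\frac{xL}{w}\Big\rceil .
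\]
Since $xD>1>\kappa_1$, we have $K\ge n_0$ for large $A$. Proposition \ref{prop:phi} gives a process $\xi$ with mean $e^{-D'w}$ and
\[
\beta_\xi(1)\le A^{-\kappa_1},\qquad \phi_\xi(k+1)\le7e^{-cwk},\qquad r_K(\xi)\ge e^{-F(K)} .
\]
As $A\to\infty$,
\[
\frac{F(K)}{L}\longrightarrow\kappa_1\frac{d+1-s}{d-1}+\frac{sx}{w}.
\]
As $w\to\infty$, this limit tends to $\rho(\kappa_1+cx)\le u$. Fix $\epsilon$, and then $w\ge w_0$, so that the limit is less than $1-(4+2D)\epsilon x$.

Let $P'$ be the law from Lemma \ref{lem:plant}, and suppose that $\phi_Z(k)\le C_Ze^{-ck}$. Part (c) gives $\phi_{P'}(k)\le(C_Z+7)e^{-c(k-2w)}$ for $k>4w$. Hence $P'\in\cM_\phi$ whenever $C\ge C_0:=(C_Z+7)e^{4cw}$, a constant that does not depend on $A$. With $n=Kw\ge xL$, parts (a) and (d) and \eqref{eq:reduce} give
\[
\PP_0(T\le n)\le hA^{-\kappa_1}+\frac nA\,e^{F(K)+(4+2D)\epsilon n}+o(1)\longrightarrow0 .
\]
This completes the proof of Theorem \ref{thm:phi}. \qed

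\end{document}
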